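# Benign Overfitting in Adversarial Training with Inexact Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained two-layer networks can robustly interpolate noisy labels and still generalize. The known guarantee assumes that every training attack is an exact maximizer of the loss. In this paper, we ask how accurate the attack has to be. For a noisy Gaussian mixture and a broad class of leaky activations, we find a sharp threshold that depends on the accuracy of the attack and on the amount of outside data available to it. Below the threshold, every attack leads to benign overfitting. Above it, some attack, which may be within a factor $1-o(1)$ of optimal at every step, yields a network that has zero robust training error and predicts the wrong cluster on almost every test point. Attacks that see only the training set are safe however poorly they optimize. In contrast, a gradient step preconditioned by the input covariance can be nearly optimal and still reduce the network to random guessing. For ReLU, we locate the threshold up to a factor that tends to one with the noise rate.

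## 1. Introduction

Over-parameterized networks often fit mislabeled data without losing test accuracy, a behavior known as *benign overfitting*. Wang, Zhang & Arora (2024) proved that this behavior survives the adversarial training of Madry et al. (2018). Their data form two clusters centered at $\pm\mu$, with a fraction $\beta$ of the labels corrupted. In high dimension, and for a training budget $\alpha\le\|\mu\|$, the trained network has zero robust training error and clean test error close to $\beta$.

At the top of this range, the adversary could move both clusters to the origin and erase the signal. Wang et al. (2024) show that an *exact* maximizer does not do so, because it stays near the span of the training data. Exact maximizers are rarely available, however. Practical attacks are approximate, and some are built from other models (Tramèr et al., 2018), which may have seen other data. This raises the question: *how accurately must the inner maximization be solved for overfitting to remain benign?*

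Call an attack $\varepsilon$-accurate if it is as damaging as the exact attack with budget $(1-\varepsilon)\alpha$. Suppose it may consult $N$ samples beyond the $n$ training samples, and the network is tested against perturbations of size $r\ge0$. Our contributions are as follows.

1. For leaky activations, we show that the boundary of benign overfitting is
$$\frac{\alpha\sqrt{\varepsilon(2-\varepsilon)}}{\sqrt{\|\mu\|^2+d/(n+N)}}+\frac{r}{\|\mu\|^2\sqrt{n/d}}=1-2\beta .$$
Below it, the test error tends to $\beta$ for every attack. Above it, the error is at least $1-\beta-o(1)$ for some attack. The robust training loss decays with the same exponent in both cases.
2. We prove nearly matching bounds for ReLU, and we show that an additive tolerance on the inner loss, however small, gives no protection in long training.
3. We exhibit a natural attack, one preconditioned gradient step, whose inaccuracy is of the critical order and which drives the test error to $1/2$.

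### 1.1. Related Work

**Benign Overfitting.** The noisy mixture was analyzed for linear classifiers by Chatterji & Long (2021), and for two-layer networks by Frei et al. (2022) and Xu & Gu (2023). Adversarial training was treated for linear models by Chen et al. (2023), for two-layer networks by Wang et al. (2024), and for vision transformers by Zhang et al. (2026). Hayes (2020) observed that linear classifiers on Gaussian data can stay accurate when trained against very strong attacks. Hao & Zhang (2024) showed that benign overfitting can harm robustness. To our knowledge, this literature does not study the accuracy of the training attack.

**Inexact Inner Maximization.** In the convergence bounds of Sinha et al. (2018) and Wang et al. (2019), the error of the attack enters as an additive term. Gao et al. (2019) prove convergence against general attacks in the lazy regime, and Xing et al. (2021) account for attack error in stability bounds. These upper bounds do not identify when an interpolating network stops generalizing.

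**Poisoning.** Small perturbations of a training set are known to be able to ruin test accuracy (Ilyas et al., 2019; Fowl et al., 2021). Our harmful attack uses this mechanism, but must also nearly solve the inner problem at every step.

**Techniques.** We track the coefficient of each example in each neuron, as in Cao et al. (2022), and compare it with a scalar recursion, as in Meng et al. (2024). For standard training, Frei et al. (2023) and Kou et al. (2023) show that nearly orthogonal examples receive nearly equal weights and margins. The use of $\sum_i y_ix_i$ as a direction along which all neurons are monotone comes from Wang et al. (2024). The use of the posterior of $\mu$ comes from Schmidt et al. (2018).

## 2. Preliminaries

**Notation.** We write $\mathcal B(x,\alpha)$ for a closed Euclidean ball and $\mathcal B_i=\mathcal B(x_i,\alpha)$. Limits are taken as $n\to\infty$. The activation and $\beta\in[0,1/2)$ are fixed, and all other parameters may vary with $n$. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, do not depend on $n$, the iteration or the attack.

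### 2.1. Problem Setup

**Data Distribution.** We draw a clean label $y^c\in\{\pm1\}$ uniformly and set $x=y^c\mu+\xi$ with $\xi\sim\mathsf N(0,I_d)$. The observed label $y$ is $y^c$ flipped independently with probability $\beta$. The training set consists of $n$ independent samples. The norm $\|\mu\|$ is given, and the direction of $\mu$ is uniformly random, so that it cannot be hard-coded into an attack.

**Hypothesis Class.** We use the networks of Wang et al. (2024),
$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\phi(\langle w_s,x\rangle).$$
For $s\le m/2$, let $s'=s+m/2$, $a_s=1$ and $a_{s'}=-1$. We initialize $w_s^0=w_{s'}^0\sim\mathsf N(0,\omega_{\rm init}^2I)$, independently across pairs, so that $f(\cdot;W^0)=0$.

**Loss Function.** Let $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. The robust training loss and error are always measured with the *exact* maximum over $\mathcal B_i$. The test error at radius $r$ is
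$$L_r(W)=\mathrm P_{(x,y)}\big(\exists x'\in\mathcal B(x,r):\ yf(x';W)\le0\big),$$
so $L_0$ is the clean error.

**Adversarial Training.** At steps $t=0,\dots,T-1$, an attack returns $\tilde x_i^t=x_i+\delta_i^t\in\mathcal B_i$, and the learner sets
$$W^{t+1}=W^t-\frac\eta n\sum_{i=1}^n\nabla_W\,\ell\big(y_if(\tilde x_i^t;W^t)\big).$$

**Definition 2.1 (Attacks).** An *attack with $N$ side samples* is any adaptive, possibly randomized rule that chooses $\tilde x_i^t$ from the problem parameters, the training set, the weights so far, and $N$ further independent samples $(x,y^c)$. When $N=\infty$, it is given $\mu$. For $\varepsilon\in[0,1]$, it is *$\varepsilon$-accurate* if for all $i,t$,
$$y_if(\tilde x_i^t;W^t)\le\min_{x\in\mathcal B(x_i,(1-\varepsilon)\alpha)}y_if(x;W^t).$$

Measuring approximation through the radius follows Awasthi et al. (2019). For leaky ReLU, the network turns out to be linear on each $\mathcal B_i$ for $t\ge1$. The definition then says that the attack obtains a $1-\varepsilon$ fraction of the largest possible drop in margin.

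**Assumption 1.** With $h=\eta d/n$:

1. $\rho:=n\|\mu\|^2/d+n(\alpha+\sqrt{\log n})/\sqrt d\to0$.
2. $n\|\mu\|^4/d\to\infty$.
3. $0<\omega_{\rm init}\sqrt{md}\le\eta\le d^{-2}$ and $\log m=o(n)$.
4. $hT\to\infty$.

Conditions (1) and (3) are asymptotic forms of those in Wang et al. (2024). Condition (2) makes their excess error vanish, and (4) lets the training loss vanish. We do not assume $\alpha\le\|\mu\|$.

## 3. Main Result

### 3.1. Activation Functions

We call a continuous $\phi$ *leaky* if $\phi(0)=0$, $\phi$ is $C^1$ away from $0$ with $0<\gamma\le\phi'\le1$, and $\phi'$ has one-sided limits at $0$ and at $\pm\infty$. The algorithm may use any $\phi'(0)\in[\gamma,1]$. This class contains the identity, leaky ReLU, and the smoothed leaky ReLU of Frei et al. (2022).

For ReLU we take $\phi'(0)=0$ and assume $m/\log n\to\infty$. In this case we also keep the convention $\delta_i^0=0$ of Wang et al. (2024).

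### 3.2. Theoretical Guarantees

Define
$$b_\varepsilon=\alpha\sqrt{\varepsilon(2-\varepsilon)},\qquad A=\sqrt{\|\mu\|^2+\frac d{n+N}},\qquad r_0=\|\mu\|^2\sqrt{\frac nd},$$
$$\Lambda=1-2\beta-\frac{b_\varepsilon}A-\frac r{r_0}.$$
Throughout, Assumption 1 is in force, $\nu\in(0,1)$ is fixed, and each conclusion holds with probability $1-o(1)$.

**Theorem 3.1.** Let $\phi$ be leaky.

1. For every attack, the robust training error of $W^T$ is zero and its robust training loss is $(hT)^{-1+o(1)}$.
2. If $\Lambda\ge\nu$, every $\varepsilon$-accurate attack with $N$ side samples gives $L_r(W^T)=\beta+o(1)$. When $\varepsilon=1$, the accuracy requirement can be dropped.
3. If $\Lambda\le-\nu$, some $\varepsilon$-accurate attack with $N$ side samples gives $L_r(W^T)\ge1-\beta-o(1)$.

**Theorem 3.2.** Let $\phi$ be ReLU. Every attack gives zero robust training error and vanishing robust training loss. Among $\varepsilon$-accurate attacks with $N$ side samples:

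1. If $b_\varepsilon/A\le\frac{1-5\beta}{1+3\beta}-\nu$, every attack gives $L_0(W^T)=\beta+o(1)$. When $\varepsilon=1$, the accuracy requirement can be dropped.
2. If $b_\varepsilon/A\ge1+\nu$, some attack gives $L_0(W^T)=1-\beta+o(1)$.

The next result concerns an additive notion of accuracy.

**Theorem 3.3.** Let $\phi$ be leaky, $\alpha\ge(1-2\beta+\nu)A$, $\tau\in(0,1)$, and $\log(hT)/\log(2/\tau)\to\infty$. Some attack with $N$ side samples comes within $\tau$ of the maximal loss on every example at every step, and gives $L_0(W^T)=1-\beta+o(1)$.

Failure does not require an attack designed to cause it. Let $\Sigma=I+\mu\mu^\top$ be the covariance of the inputs. The *preconditioned attack* plays $\delta_i^0=0$ and, for $t\ge1$,
$$\delta_i^t=-\alpha y_i\frac{\Sigma\nabla_xf(x_i;W^t)}{\|\Sigma\nabla_xf(x_i;W^t)\|}.$$

**Theorem 3.4.** Let $\phi(z)=\max\{z,\gamma z\}$ with $\gamma\in(0,1)$. Suppose $\alpha/\|\mu\|\to\infty$ and $\rho\log(hT)=O(1)$. The preconditioned attack is $O(\|\mu\|^2/\alpha^2)$-accurate at every step $\alpha^2\le t<T$, and $L_0(W^T)=\frac12+o(1)$.

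Since $\alpha^2=o(T)$, the excluded steps are a vanishing fraction of training. With $\Sigma$ replaced by $I$, the same step is exact and the error tends to $\beta$.

### 3.3. Discussion

**The Critical Accuracy.** Take $N=\infty$ and $r=0$. For $\alpha\gg\|\mu\|$, the critical value is
$$\varepsilon^*\sim\frac{(1-2\beta)^2\|\mu\|^2}{2\alpha^2}.$$
For example, $d=n^{10}$, $\|\mu\|=n^{5/2}$ and $\alpha=n^{7/2}$ satisfy conditions (1) and (2), and an $n^{-2}$-accurate attack can reverse the classifier. The effect also occurs within the range of Wang et al. (2024). At $\alpha=\|\mu\|$, the threshold is $1-\varepsilon=2\sqrt{\beta(1-\beta)}$, so their clean guarantee does depend on the quality of the inner maximizer.

**When Accuracy Is Irrelevant.** If $N=O(n^2)$, then $\alpha/A\to0$ and every attack is safe (for ReLU, when $\beta<1/5$). This covers projected gradient descent with any step sizes, restarts and stopping rule. The same holds for any $N$ if $\alpha=o(\|\mu\|)$, which includes training at a budget $\alpha=O(r_0)$. Harm therefore needs a large budget, inexactness and outside information together.

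**Comparison with Theoretical Works.** For leaky activations and exact attacks, Theorem 3.1 identifies the robust radius as $(1-2\beta)r_0$, where Wang et al. (2024) guarantee $r_0/C$. It allows any $\beta<1/2$ and any tie-breaking at $t=0$, and it does not need their condition $d\le\|\mu\|^4/C$ for smooth activations. Their bounds, on the other hand, are non-asymptotic and cover more general noise.

## 4. Proof Sketch

### 4.1. Properties of Adversarial Training Examples

Let $e$ be the direction of the empirical class mean of all $n+N$ samples. Every example has a component of size about $A$ along $e$, while the network is almost flat in this direction. An attack can therefore spend $(1-\varepsilon)\alpha$ on being accurate and, by Pythagoras, $b_\varepsilon$ on moving along $e$. We show that it can spend essentially no more.

### 4.2. Generalization Guarantee

Each difference $w_s-w_{s'}$ is a nearly uniform average of the signed, perturbed examples. Along $e$, the data contribute $(1-2\beta)A$ to this average and the attack removes up to $b_\varepsilon$. The part of $\mu$ orthogonal to $e$ is isotropic given everything the attack knows, so it has negligible effect.

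### 4.3. Convergence Guarantee

Earlier analyses bound the ratio between the losses of different examples. An arbitrary attack can hit some examples and spare others, so we do not rely on such a bound. We show instead that the *cumulative* weights of all examples follow nearly the same scalar recursion.

## 5. Conclusion

We determined how inexact a training attack can be before benign overfitting fails, and showed that the answer depends on what the attack knows. The exact constant for ReLU with $\beta>0$ remains open. So do budgets between $\sqrt d/n$ and $\sqrt{d/n}$, where an attack can concentrate its influence on a few examples.

# Supplementary Material

## A. Missing Proofs

Put $u_s^t=a_sd\sqrt m\,w_s^t$ and $g_i^t=g(y_if(\tilde x_i^t;W^t))$. The update rule gives
$$u_s^t=u_s^0+\sum_{j<t}\sum_i\lambda_{si}^j\,y_i\tilde x_i^j,\qquad\lambda_{si}^j=hg_i^j\,\phi'(\langle w_s^j,\tilde x_i^j\rangle).\tag{1}$$
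Define
$$c_{si}^t=\sum_{j<t}\lambda_{si}^j,\qquad S_s^t=\sum_ic_{si}^t,\qquad M_i^t=h\sum_{j<t}g_i^j,\qquad\Gamma^t=\sum_iM_i^t.$$
Note that $0\le c_{si}^t\le M_i^t$, $\Gamma^1=nh/2$ and $h\le1/(nd)$.

Let $v$ be the unit vector along $\sum_iy_ix_i$. Let $\hat\mu$ be the mean of $y^cx$ over all $n+N$ samples, with $\hat\mu=\mu$ if $N=\infty$. Set $e=\hat\mu/\|\hat\mu\|$ and $\bar\mu=\langle\mu,e\rangle e$.

### A.1. Good Runs

**Lemma A.1.** With probability $1-o(1)$, the following hold uniformly over all indices.

- **(E1)** For $x\in\mathcal B_i$ and $x'\in\mathcal B_k$, we have $|\langle x,x'\rangle-d\,\mathbb 1(i=k)|\le C\rho d/n$.
- **(E2)** $\|u_s^0\|\le2nh$.
- **(E3)** Each observed label occurs $n/2+o(n)$ times, and $\beta n/2+o(n)$ of these occurrences are flipped.
- **(E4)** $\langle e,y_i^cx_i\rangle=(1+o(1))A$ and $\langle e,\mu\rangle=(1+o(1))\|\mu\|^2/A$.
- **(E5)** For ReLU, call $(s,i)$ *initial* if $a_s=y_i$ and $\langle w_s^0,x_i\rangle>0$. Each $i$ lies in $m/4+o(m)$ initial pairs. Each $s$ forms an initial pair with $(1-\beta)n/4+o(n)$ unflipped examples.

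*Proof.* Gaussian and $\chi^2$ tail bounds give $\langle x_i,x_k\rangle=d\,\mathbb 1(i=k)+O(\|\mu\|^2+\sqrt{d\log n})$. Perturbations add $O(\alpha\sqrt d)$, which proves (E1). The same bounds give $\|w_s^0\|\le2\omega_{\rm init}\sqrt d$, hence (E2). The law of large numbers gives (E3).

Since $\hat\mu-\mu\sim\mathsf N(0,I/(n+N))$, we have $\|\hat\mu\|=(1+o(1))A$ and $\langle\hat\mu,\mu\rangle=(1+o(1))\|\mu\|^2$. The vector $y_i^cx_i-\hat\mu$ is a centered Gaussian with covariance at most $I$, independent of $\hat\mu$. Hence $\langle e,y_i^cx_i\rangle=\|\hat\mu\|+O(\sqrt{\log n})$. As $A\ge\|\mu\|\gg n^{1/4}$, (E4) follows.

Given the data, the first count in (E5) is $\mathrm{Bin}(m/2,1/2)$. Given $w_s^0$ and $\mu$, the second is binomial with success probability $(1-\beta)/4+o(1)$, because $\max_s|\langle w_s^0,\mu\rangle|/\|w_s^0\|=O(\|\mu\|\sqrt{\log(mn)/d})=o(1)$. Hoeffding's inequality and a union bound finish the proof. □

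We call this event a *good run* and assume it from now on. It does not depend on the attack. By (E1), for $\bar x_i\in\mathcal B_i$ and $c_i\ge0$,
$$\Big\|\sum_ic_iy_i\bar x_i\Big\|^2=(1+o(1))\,d\sum_ic_i^2,\qquad\langle y_i\bar x_i,v\rangle=(1+o(1))\sqrt{d/n}.\tag{2}$$
These estimates apply to the sum in (1), because each $\mathcal B_i$ is convex.

### A.2. Training Dynamics under an Arbitrary Attack

Let $\Theta(z)=z+e^z-1$ and $\Psi_t=\Theta^{-1}(ht)$. Then $\Psi_t$ is increasing, $\Psi_t\ge ht/3$ when $ht\le1$, and $\Psi_T\sim\log(hT)$.

**Lemma A.2.** Let $U_0=0$ and $U_{j+1}=U_j+h_jg(z_j)$ with $h/K\le h_j\le h$. Suppose $aU_j-B\le z_j\le a'U_j+B$ for $j<t$, where $a,a'>0$ and $B\ge0$. Then
$$\Theta(a'U_t)\ge a'e^{-B}ht/K,\qquad\Theta(aU_t)\le ae^{B+ah}ht.$$

*Proof.* The function $\Theta$ is convex with $\Theta'=1/g$, and $\log g$ is decreasing and 1-Lipschitz. Therefore
$$\Theta(a'U_{j+1})-\Theta(a'U_j)\ge\frac{a'h_jg(z_j)}{g(a'U_j)}\ge\frac{a'e^{-B}h}K,$$
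$$\Theta(aU_{j+1})-\Theta(aU_j)\le\frac{ah_jg(z_j)}{g(aU_j+ah)}\le ae^{B+ah}h.$$
Summing over $j$ proves the claim. □

Let $\phi_+(z)=\phi(z)$ and $\phi_-(z)=-\phi(-z)$. Then
$$y_if(x;W^t)=\frac1{\sqrt m}\sum_s\phi_{a_sy_i}\Big(\frac{y_i\langle u_s^t,x\rangle}{d\sqrt m}\Big).\tag{3}$$
For $t\ge1$ and $x\in\mathcal B_i$, equation (1), (E1) and (E2) give
$$y_i\langle u_s^t,x\rangle/d=c_{si}^t+O(\rho\Gamma^t/n).\tag{4}$$
Here the initialization contributes $O(nh/\sqrt d)$, which is absorbed because $\rho\ge n/\sqrt d$ and $\Gamma^t\ge nh/2$. Since $\phi$ is 1-Lipschitz,
$$y_if(x;W^t)=\frac1{\sqrt m}\sum_s\phi_{a_sy_i}\big(c_{si}^t/\sqrt m\big)+O(\rho\Gamma^t/n).\tag{5}$$

**Lemma A.3.** Let $a_0=\gamma^2/2$ for leaky $\phi$ and $a_0=1/5$ for ReLU. For every attack, $t\ge1$ and $x\in\mathcal B_i$,
$$\Psi_t/2\le M_i^t\le\Psi_t/a_0,\qquad a_0M_i^t\le y_if(x;W^t)\le2M_i^t.$$
Moreover,
$$S_s^t\asymp n\Psi_t,\qquad\|u_s^t\|=O(\sqrt{nd}\,\Psi_t),\qquad\langle u_s^t,v\rangle=(1+o(1))S_s^t\sqrt{d/n}.$$

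*Proof.* The margin bounds hold trivially at time $0$. Suppose they hold before time $t$. Lemma A.2 with $U_j=M_i^j$, $K=1$, $B=0$, $a=a_0$ and $a'=2$ gives the bounds on $M_i^t$, since $a_0e^{a_0h}\le1$. The errors in (4) and (5) are therefore $O(\rho M_i^t)$.

For leaky $\phi$ we have $\gamma M_i^t\le c_{si}^t\le M_i^t$, so the main term of (5) lies in $[\gamma^2M_i^t,M_i^t]$. This closes the induction.

For ReLU, add to the induction hypothesis that every initial pair was active at all earlier steps. Such a pair has $c_{si}^t=M_i^t$, so by (4) it is strictly active throughout $\mathcal B_i$ at time $t$. Since $\phi_-$ vanishes on $[0,\infty)$, (5) and (E5) give
$$(1/4-o(1))M_i^t\le y_if(x;W^t)\le(1/2+o(1))M_i^t,\tag{6}$$
which again closes the induction.

In both cases, each neuron has $c_{si}^t\asymp\Psi_t$ for a constant fraction of the examples, so $S_s^t\asymp n\Psi_t$. The remaining claims follow from (2) and $\|u_s^0\|=O(n\Psi_t)$. □

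**Lemma A.4.** Let $\phi$ be leaky. There is a number $Z>0$ such that, for every attack and uniformly in $s\le m/2$, $i$ and $x\in\mathcal B_i$,
$$y_if(x;W^T)=(1+o(1))\log(hT),\qquad c_{si}^T+c_{s'i}^T=(1+o(1))Z/n.$$

*Proof.* For $z\ge0$, let $Q_\pm(z)=\int_0^z dw/\phi_\pm'(w/\sqrt m)$. Fix $(s,i)$ and take the sign $a_sy_i$. Let $t_1=\lceil1/\rho\rceil$, so that $ht_1=o(1)$.

For $t\ge t_1$, Lemma A.3 gives $c_{si}^t\ge ch/\rho$, so $c_{si}^{t+1}=(1+O(\rho))c_{si}^t$. By (4),
$$c_{si}^{t+1}-c_{si}^t=hg_i^t\,\phi_\pm'\big((1+O(\rho))c_{si}^t/\sqrt m\big).$$
The map $z\mapsto\phi_\pm'(e^z)$ is continuous with limits at $\pm\infty$, hence uniformly continuous, and it is at least $\gamma$. It follows that $Q_\pm(c_{si}^{t+1})-Q_\pm(c_{si}^t)=(1+o(1))hg_i^t$. The first $t_1$ steps contribute $O(ht_1)$, and $Q_\pm$ has slope in $[1,1/\gamma]$. Thus, uniformly in $t\ge0$,
$$c_{si}^t=(1+o(1))Q_\pm^{-1}(M_i^t)+o(1).\tag{7}$$

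Substituting in (5) gives $y_if(x;W^t)=(1+o(1))F(M_i^t)+o(1)$, where
$$F(M)=\frac{\sqrt m}2\sum_\pm\phi_\pm\big(Q_\pm^{-1}(M)/\sqrt m\big).$$
We have $F(0)=0$ and $\gamma^2\le F'\le1$. So Lemma A.2 applies to $U_t=F(M_i^t)$ with $K=\gamma^{-2}$, $B=1$ and $a,a'=1+o(1)$. It gives $F(M_i^T)=(1+o(1))\log(hT)$, which is the first claim.

Since $a_s=-a_{s'}$, the second claim follows from (7) with $Z=n\sum_\pm Q_\pm^{-1}(F^{-1}(\log(hT)))$. □

### A.3. What an Accurate Attack Can Do

For $t\ge1$ define
$$\vartheta_t=\max_s\frac{|\langle u_s^t,e\rangle|}{\langle u_s^t,v\rangle},\qquad D^t=\max_s\frac1{S_s^t}\sum_{j<t}\sum_i\lambda_{si}^j|\langle\delta_i^j,e\rangle|.$$
By (1), (E2), (E4) and $A\to\infty$, we have $|\langle u_s^t,e\rangle|\le S_s^t(2A+D^t)$. Lemma A.3 then gives
$$\vartheta_t\le2\sqrt{n/d}\,(2A+D^t).\tag{8}$$

**Lemma A.5.** Let $t\ge1$ and $0\le\alpha_2\le\alpha_1\le\alpha$. Suppose $\|\delta\|\le\alpha_1$ and $y_if(x_i+\delta;W^t)\le\min_{\mathcal B(x_i,\alpha_2)}y_if(\cdot;W^t)$. Then
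$$|\langle\delta,e\rangle|\le\sqrt{\alpha_1^2-\alpha_2^2}+2\alpha\vartheta_t.$$

*Proof.* Let $p=|\langle\delta,e\rangle|$ and $\delta'=\delta-\langle\delta,e\rangle e-y_i\vartheta_tp\,v$. Every neuron satisfies $y_i\langle u_s^t,\delta'-\delta\rangle\le0$. By (3), the margin at $x_i+\delta'$ is at most that at $x_i+\delta$.

On $\mathcal B_i$ the margin strictly decreases along $-y_iv$. For ReLU this holds because initial pairs are active. So $\|\delta'\|<\alpha_2$ would contradict the hypothesis, and therefore
$$\alpha_2\le\|\delta'\|\le\sqrt{\alpha_1^2-p^2}+\vartheta_tp.$$
This gives $\alpha_1^2-p^2\ge(\alpha_2-\vartheta_tp)_+^2\ge\alpha_2^2-2\alpha\vartheta_tp$. Solving for $p$ proves the claim. □

**Lemma A.6.** Every $\varepsilon$-accurate attack satisfies $D^T\le(1+o(1))b_\varepsilon+o(A)$. If all $\delta_i^0=0$, the same bound holds for each $|\langle\delta_i^t,e\rangle|$.

*Proof.* Let $\iota=4\alpha\sqrt{n/d}=o(1)$ and $b'=(b_\varepsilon+2\iota A)/(1-\iota)$. Lemma A.5 and (8) give, for $t\ge1$,
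$$|\langle\delta_i^t,e\rangle|\le b_\varepsilon+\iota(2A+D^t)=b'+\iota(D^t-b').$$
Define the cumulative excess $X^t=h\sum_{j<t}\sum_ig_i^j(|\langle\delta_i^j,e\rangle|-b')_+$. Since $\lambda_{si}^j\le hg_i^j$ and $S_s^t\asymp\Gamma^t$, we have $D^t\le b'+CX^t/\Gamma^t$. For large $n$, the excess at step $t$ is thus at most $X^t/(4\Gamma^t)$, and
$$X^{t+1}\le X^t\Big(1+\frac{\Gamma^{t+1}-\Gamma^t}{4\Gamma^t}\Big)\le X^t\sqrt{\Gamma^{t+1}/\Gamma^t}.$$
The last step uses $\Gamma^{t+1}-\Gamma^t\le nh\le2\Gamma^t$.

As $X^1\le\alpha\Gamma^1$, we obtain $X^T/\Gamma^T\le\alpha\sqrt{\Gamma^1/\Gamma^T}\le\alpha\sqrt h=o(1)$. If all $\delta_i^0=0$, then $X^t=0$ for every $t$. □

**Remark A.7.** If $A=O(\alpha)$, the attack can compute $e$ with probability $1-o(1)$. It only needs the clean training labels. In this case $N\gg n^2$, so the mean $\hat\mu'$ of the side samples has norm $O(A)$ and satisfies
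$$y_i^c\langle\hat\mu',x_i\rangle=(1+o(1))\|\mu\|^2+O(A\sqrt{\log n}).$$
This is positive for all $i$, because $\alpha\sqrt{\log n}=o(\sqrt{d/n})=o(\|\mu\|^2)$.

**Lemma A.8.** Let $b=(\min\{b_\varepsilon,2A\}-\nu A/2)_+$. There is an $\varepsilon$-accurate attack with $N$ side samples such that, with probability $1-o(1)$, $\delta_i^0=0$ and $y_i\langle\delta_i^t,e\rangle=-b+o(A)$ for all $i$ and $t\ge1$.

*Proof.* Playing $\delta_i^0=0$ is accurate because $f(\cdot;W^0)=0$. Let $\bar\vartheta=8A\sqrt{n/d}$, so that $b\bar\vartheta\le\alpha\bar\vartheta=o(A)$. For $t\ge1$, let $\delta^\circ$ minimize $y_if(x_i+\delta;W^t)$ over $\|\delta\|\le(1-\varepsilon)\alpha$, and play
$$\delta_i^t=\delta^\circ-y_ib\,(e+\bar\vartheta v).$$
If $b>0$, Remark A.7 applies. If the proposed point is infeasible or not $\varepsilon$-accurate, the attack plays $\delta^\circ$ instead. We show by induction that this never happens on a good run.

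Suppose the claim holds before time $t$. Then $D^t\le2A$, so $\vartheta_t\le\bar\vartheta$ by (8). Hence $\langle u_s^t,e+\bar\vartheta v\rangle\ge0$ for all $s$, and by (3) the point $x_i+\delta_i^t$ is at least as damaging as $x_i+\delta^\circ$.

Lemma A.5 with $\alpha_1=\alpha_2=(1-\varepsilon)\alpha$ gives $|\langle\delta^\circ,e\rangle|\le2\alpha\bar\vartheta$. Therefore $y_i\langle\delta_i^t,e\rangle=-b+o(A)$, and
$$\|\delta_i^t\|^2\le(1-\varepsilon)^2\alpha^2+6b\alpha\bar\vartheta+(b+b\bar\vartheta)^2=\alpha^2-b_\varepsilon^2+b^2+o(A^2).$$
If $b>0$, then $b_\varepsilon^2-b^2\ge\nu^2A^2/4$, so the point is feasible. If $b=0$, feasibility is immediate. □

### A.4. Proofs of Theorems 3.1–3.3

Let $\mathcal F$ be generated by all $n+N$ samples with their clean and observed labels, the initialization, the attack's randomness, and $\bar\mu$. Then $W^T$ and the good run are $\mathcal F$-measurable. The likelihood depends on $\mu$ only through $\langle\mu,\hat\mu\rangle$. So, given $\mathcal F$, the vector $\mu-\bar\mu$ is uniform on a sphere in $e^\perp$ of radius at most $\|\mu\|$.

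Write a test point as $x=y^c\bar\mu+\zeta$. Every $\mathcal F$-measurable vector $V$ satisfies $\mathbb E[\langle V,\zeta\rangle^2\mid\mathcal F]\le2\|V\|^2$. Since $\sqrt{d/n}=o(\|\mu\|^2)$, Markov's inequality shows that for any $\mathcal F$-measurable family with $\|V_s\|=O(\sqrt{d/n})$,
$$\operatorname{avg}_s|\langle V_s,\zeta\rangle|=o(\|\mu\|^2)\quad\text{with probability }1-o(1).\tag{9}$$
This probability is over both $\mu$ and the test point. A second use of Markov's inequality shows that, with probability $1-o(1)$ over $\mu$ and training, the bound holds for a $1-o(1)$ fraction of test points.

**Proof of Theorem 3.1.** Part 1 follows from Lemma A.4.

For $s\le m/2$ let $V_s=(u_s^T+u_{s'}^T)/Z$, a positive multiple of $w_s^T-w_{s'}^T$. Since the slope of $\phi$ lies in $[\gamma,1]$,
$$f(x';W^T)=\frac Z{dm}\sum_{s\le m/2}\theta_s(x')\langle V_s,x'\rangle,\qquad\theta_s(x')\in[\gamma,1].\tag{10}$$
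The initializations cancel in $V_s$. By Lemma A.4 and (2), both $\|V_s\|$ and $\langle V_s,v\rangle$ equal $(1+o(1))\sqrt{d/n}$.

Let $\Delta_s$ be the average of $y_i\langle\delta_i^t,e\rangle$ over $i$ and $t<T$ with weights $\lambda_{si}^t+\lambda_{s'i}^t$. Whenever $\Delta_s=O(A)$, Lemma A.4, (E3) and (E4) give
$$\langle V_s,\bar\mu\rangle=\|\mu\|^2\big(1-2\beta+\Delta_s/A+o(1)\big).\tag{11}$$

*Part 2.* Here $b_\varepsilon\le A$ and $r\le r_0$. Lemma A.6 gives $|\Delta_s|\le b_\varepsilon+o(A)$. For $\varepsilon=1$ this holds for any attack, since $b_1=\alpha$. So for every $x'\in\mathcal B(x,r)$,
$$y^c\langle V_s,x'\rangle\ge(\Lambda-o(1))\|\mu\|^2-|\langle V_s,\zeta\rangle|.$$
By (10), $y^cf(x';W^T)$ is at least a positive multiple of $\gamma\nu\|\mu\|^2/2-\operatorname{avg}_s|\langle V_s,\zeta\rangle|$. By (9), this is positive for a $1-o(1)$ fraction of test points. At those points an error occurs exactly when the label is flipped.

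*Part 3.* We may assume $r\le2r_0$, because $L_r$ increases with $r$ and $\Lambda\le-1$ at $r=2r_0$. Use the attack of Lemma A.8. Step $0$ has vanishing relative weight, so $\Delta_s=-b+o(A)$. The choice of $b$ gives $1-2\beta-b/A-r/r_0\le-\nu/2$. At $x'=x-y^crv$ we therefore have
$$y^c\langle V_s,x'\rangle\le-(\nu/2-o(1))\|\mu\|^2+|\langle V_s,\zeta\rangle|.$$
By (9) and (10), $y^cf(x';W^T)<0$ for a $1-o(1)$ fraction of test points. Each such point with an unflipped label is an error. □

**Proof of Theorem 3.2.** The training claims follow from Lemma A.3. Write $L=\log(hT)$. Lemma A.2 and (6) give
$$(2-o(1))L\le M_i^T\le(4+o(1))L.$$
If $a_s\ne y_i$ and $t\ge1$, then by (4) the coefficient $c_{si}^t$ can increase only while it is $O(\rho\Psi_t)$. Hence $c_{si}^T=o(L)$ for such pairs.

By (E3) and (E5), each neuron gives total weight at least $((1-\beta)/2-o(1))nL$ to unflipped examples, and at most $(2\beta+o(1))nL$ to flipped ones. Therefore
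$$\pi_s:=\frac1{S_s^T}\sum_ic_{si}^Ty_iy_i^c\in\Big[\frac{1-5\beta}{1+3\beta}-o(1),\ 1\Big].$$
Let $\Delta_s$ now be the average of $y_i\langle\delta_i^t,e\rangle$ with weights $\lambda_{si}^t$. As in (11), and using (E2),
$$\langle u_s^T,\bar\mu\rangle=S_s^T\|\mu\|^2\big(\pi_s+\Delta_s/A+o(1)\big).$$

In part 1, Lemma A.6 (or $|\Delta_s|\le\alpha$ when $\varepsilon=1$) makes this at least $cnL\|\mu\|^2$ for every $s$. The neurons active at $y^c\bar\mu$ are then exactly those with $a_s=y^c$, so $y^cf(y^c\bar\mu;W^T)\ge cnL\|\mu\|^2/(2d)$.

In part 2, the attack of Lemma A.8 has $b\ge(1+\nu/2)A$. The inner product is then at most $-cnL\|\mu\|^2$ for every $s$, so $y^cf(y^c\bar\mu;W^T)\le-cnL\|\mu\|^2/(2d)$.

Finally, $|f(x;W^T)-f(y^c\bar\mu;W^T)|\le d^{-1}\operatorname{avg}_s|\langle u_s^T,\zeta\rangle|$. Applying (9) to $u_s^T/(nL)$ shows that this is $o(nL\|\mu\|^2/d)$ for a $1-o(1)$ fraction of test points. □

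**Proof of Theorem 3.3.** Let $t^*$ be the first $t\ge1$ with $a_0\Psi_t/2\ge\log(1/\tau)$. By Lemma A.3, from time $t^*$ onward the loss is at most $\tau$ throughout every $\mathcal B_i$, so every perturbation meets the tolerance.

The attack plays $0$ at time $0$, an exact maximizer for $1\le t<t^*$, and $-y_i(1-2\beta+\nu)Ae$ afterwards. It can compute $e$ by Remark A.7. In the first phase, $|\langle\delta_i^t,e\rangle|=o(A)$ by Lemma A.6. That phase has relative weight $O(\Psi_{t^*}/\Psi_T)=o(1)$. Hence (11) gives $\langle V_s,\bar\mu\rangle=-(\nu+o(1))\|\mu\|^2$, and (9) and (10) finish the proof. □

### A.5. Proof of Theorem 3.4

Here $N=\infty$, $A=\|\mu\|$ and $e=\mu/\|\mu\|$.

**Comparable weights.** For $t\ge1$, (4) shows that $\langle w_s^t,x\rangle$ has sign $a_sy_i$ throughout $\mathcal B_i$. Thus $c_{si}^t=M_i^t+O(h)$ if $a_s=y_i$, and $c_{si}^t=\gamma M_i^t+O(h)$ otherwise. Since $\rho\Psi_T=O(1)$, (5) shows that the margin on $\mathcal B_i$ is $U_t+O(1)$, where $U_t=(1+\gamma^2)M_i^t/2$.

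Lemma A.2 with $a=a'=1$ gives $\Theta(U_t)\asymp ht$, so $g_i^t\asymp1/(1+ht)$. By (E3), the two class weights $H_y=h\sum_{y_i=y}g_i^t$ are both of the order of $H:=H_++H_-\le nh$.

**Geometry of the attack.** Let $\bar u_y$ be the mean of $u_s^t$ over $\{s:a_s=y\}$. On $\mathcal B_i$ the network is linear with gradient $p_{y_i}/(2d)$, where $p_y=\bar u_y+\gamma\bar u_{-y}$. Put
$$z^t=(\langle\bar u_+,e\rangle,\langle\bar u_-,e\rangle),\qquad J=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix},\qquad q=Jz^t,$$
so that $q_y=\langle p_y,e\rangle$. Lemma A.3 gives $\|p_y\|\asymp\sqrt{nd}\,\Psi_t$. Equation (8) with $D^t\le\alpha$ gives $|q_y|=o(\|p_y\|)$.

Let $\chi_y$ be the signed angle between $\Sigma p_y$ and the hyperplane $e^\perp$. It has the sign of $q_y$, and
$$y_i\langle\delta_i^t,e\rangle=-\alpha\sin\chi_{y_i},\qquad|\tan\chi_y|\asymp\frac{|q_y|}{R_t},\qquad R_t:=\frac{\sqrt{nd}\,\Psi_t}{\|\mu\|^2}.$$
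The angle between $p_y$ and $\Sigma p_y$ is at most $|\chi_y|$. So the step is $\varepsilon$-accurate with $\varepsilon=\max_y(1-\cos\chi_y)=O(\|z^t\|^2/R_t^2)$.

**The signal component stays small.** The update is $z^{t+1}=z^t+Jk$ with $k_y=h\sum_{y_i=y}g_i^ty_i\langle\tilde x_i^t,e\rangle$. By (E4),
$$q_yk_y\le H_y|q_y|\big(2\|\mu\|-\alpha|\sin\chi_y|\big),\qquad\|k\|=O(\alpha H).$$
Because $\gamma<1$, we have $\max_y|q_y|\asymp\|z^t\|$. Hence
$$\|z^{t+1}\|^2-\|z^t\|^2\le H\|z^t\|\Big(C\|\mu\|-c\alpha\min\{1,\|z^t\|/R_t\}\Big)+Cnh\alpha^2H.$$
Since $\|\mu\|/\alpha\to0$, for a large constant $K$ the right side is nonpositive whenever
$$\|z^t\|\ge K\max\{R_t\|\mu\|/\alpha,\ nh\alpha^2/\|\mu\|\}.$$
This threshold is nondecreasing in $t$. Both $\|z^1\|$ and the length of any one step are $O(nh\alpha)$, which is negligible in comparison. By induction, $\|z^t\|$ never exceeds twice the threshold.

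For $t\ge\alpha^2$ we have $\Psi_t\ge h\alpha^2/3$. As $\alpha\sqrt{n/d}\to0$, the first term of the maximum then dominates. So $\|z^t\|=O(R_t\|\mu\|/\alpha)$, which proves the accuracy claim.

**Test error.** At time $T$, let $V=\bar u_++\bar u_-$. Then $\|V\|\asymp\sqrt{nd}\,\Psi_T$ and
$$|\langle V,\mu\rangle|\le2\|\mu\|\|z^T\|=O(\|V\|/\alpha)=o(\|V\|).$$
All pair sums $u_s^t+u_{s'}^t$ start at $0$ and have identical increments for $t\ge1$. Their mean at time $T$ is $V$, so by (2) each differs from $V$ by $O(h\sqrt{nd})$. Since $h\|\mu\|\to0$,
$$\mathbb E_x\big|\langle u_s^T+u_{s'}^T,x\rangle-\langle V,\xi\rangle\big|=o(\|V\|)$$
uniformly in $s$. The variable $\langle V,\xi\rangle/\|V\|$ is standard normal. By (10) and Markov's inequality, $f(x;W^T)$ has the sign of $\langle V,\xi\rangle$ with probability $1-o(1)$. That sign is independent of the label, so $L_0(W^T)=\frac12+o(1)$. □
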